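# A SHARP ANGLE THRESHOLD FOR ACCELERATED BFGS METHODS ON STRONGLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A descent method is accelerated, in the sense of Absil and Gallivan, when its next iterate may be exchanged for any point that achieves a fixed fraction of the same decrease. We determine how much acceleration the BFGS method tolerates on strongly convex functions with Lipschitz gradient and condition number $\kappa$, when its secant pairs are formed from consecutive iterates. Let $\varepsilon_*=2\sqrt\kappa/(\kappa+1)$. If the sine of the angle between the step and the BFGS direction has upper limit below $\varepsilon_*$, then the iterates converge to the minimizer. For every $\kappa>1$ and $\varepsilon>\varepsilon_*$, we construct a $C^\infty$ function on $\mathbb R^3$ on which BFGS, started from the identity matrix, stays away from the minimizer. In this example each exact line minimizer is moved to a suitably chosen, strictly better point, by at most $\varepsilon$ times the length of the line-search step. The same constant is sharp when the acceleration consists of exact minimization over arbitrary planes containing the BFGS direction. The case $\varepsilon=\varepsilon_*$ is left open.

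**Key words.** BFGS, line search, subspace acceleration, sequential subspace optimization, global convergence, counterexample

**AMS subject classifications.** 65B99, 65K05, 90C25, 90C53

## 1. Introduction

Let $f$ be a strongly convex function on $\mathbb R^n$ with Lipschitz gradient, and let $x_{k+1/2}$ be obtained from $x_k$ by a line search along the BFGS direction. Suppose that the next iterate is any point such that

$$f(x_k)-f(x_{k+1})\ge c\,\bigl(f(x_k)-f(x_{k+1/2})\bigr),\tag{1}$$

with $c>0$ fixed, and that the BFGS matrix is then updated in the usual way from $x_k$ and $x_{k+1}$. When $x_{k+1}=x_{k+1/2}$, the iterates converge to the minimizer by a theorem of Powell [12]. We ask whether they still do when better points are accepted. In general they do not, and we find how far the steps can turn away from the BFGS direction before the guarantee is lost.

Condition (1) is the notion of *acceleration* of Absil and Gallivan [1], who ask whether it preserves global convergence. They give positive answers for trust-region methods with bounded model Hessians and for line-search methods with gradient-related directions. The latter result [1, Theorem 4.3 and Proposition 7.2] does not settle the case of BFGS. Powell's theorem makes no assumption on the directions. It relies on the update to repair a poor matrix, and acceleration changes the data on which this repair operates.

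Let $\kappa$ be the condition number of $f$, and put

$$\varepsilon_*=\frac{2\sqrt\kappa}{\kappa+1}.\tag{2}$$

Consider corrections of relative size $\varepsilon$, that is,

$$\|x_{k+1}-x_{k+1/2}\|\le\varepsilon\,\|x_{k+1/2}-x_k\|.\tag{3}$$

If $\varepsilon<\varepsilon_*$, convergence is preserved in every dimension. In fact only the angle between the step and the BFGS direction matters (Theorem 3.2). If $\varepsilon>\varepsilon_*$, convergence can fail for a $C^\infty$ function of three variables, with exact line searches, the identity as initial matrix, and $f(x_{k+1})<f(x_{k+1/2})$ at every iteration (Theorem 6.1). For instance, when $\kappa\ge4\cdot10^4$, corrections of one percent can destroy convergence even though each of them lowers the cost. Exact minimization over a plane containing the BFGS direction can fail as well, with the same threshold on the angle (Theorem 7.2).

The corrections and planes in these examples are chosen adversarially. For the plane spanned by the BFGS direction and the previous step, our positive result gives convergence whenever $f$ is $C^2$ (Proposition 7.1).

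The closest earlier work is that of Byrd and Nocedal [2], whose trace–determinant function we use. Their estimates hold for arbitrary secant pairs, but they control the angle between the step and its image under the BFGS matrix. This is the angle with the negative gradient only when the step follows the BFGS direction. Xie, Byrd, and Nocedal [15] extend that analysis to bounded errors in function and gradient values, and nonasymptotic rates for the unaccelerated method are given in [6]. Known failures of BFGS include examples with nonconvex costs [13, 3, 9, 4] and with nonsmooth convex costs [14]. A uniformly convex counterexample for the DFP method was recently found in [7]. We borrow from [13, 3, 7] the general plan of making the iterates approach a closed circuit of nonstationary points. We know of no earlier failure of BFGS caused by cost-decreasing corrections on a smooth strongly convex function, and of no earlier threshold for such corrections.

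Section 2 states the algorithm. Sections 3 and 4 treat global and local convergence below the threshold. Section 5 builds the cost function used in both counterexamples, which are given in sections 6 and 7. Section 8 concludes.

## 2. Accelerated BFGS methods

For $0<m<L$, let $\mathcal F(m,L)$ be the class of $m$-strongly convex functions with $L$-Lipschitz gradient, and let $\kappa=L/m$. We write $x_*$ for the minimizer of $f\in\mathcal F(m,L)$ and $f_*=f(x_*)$. If $y=\nabla f(x+s)-\nabla f(x)$, then [11, section 2.1]

$$(m+L)\,s^Ty\ge mL\|s\|^2+\|y\|^2,\qquad s^Ty\ge m\|s\|^2,\qquad \|y\|^2\le L\,s^Ty.\tag{4}$$

Moreover,

$$\tfrac m2\|x-x_*\|^2\le f(x)-f_*\le\tfrac L2\|x-x_*\|^2,\qquad \|\nabla f(x)\|^2\ge2m\,(f(x)-f_*).\tag{5}$$

**ALGORITHM 1. Accelerated BFGS**

**Require:** $f\in\mathcal F(m,L)$; scalars $c\in(0,1]$ and $c_1>0$.
**Input:** Initial iterate $x_0$; symmetric positive-definite matrix $H_0$.
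**Output:** Sequence of iterates $\{x_k\}$.

For $k=0,1,2,\dots$, as long as $g_k:=\nabla f(x_k)\ne0$:

1. Set $d_k=-H_kg_k$, and find $x_{k+1/2}$ on the ray from $x_k$ along $d_k$ such that
$$f(x_k)-f(x_{k+1/2})\ge c_1\min\bigl\{(g_k^Td_k)^2/\|d_k\|^2,\ -g_k^Td_k\bigr\}.\tag{6}$$
2. Select $x_{k+1}$ satisfying (1).
3. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, set
$$H_{k+1}=P_kH_kP_k^T+\hat s_k\hat s_k^T,\qquad P_k=I-\frac{s_ky_k^T}{s_k^Ty_k},\qquad \hat s_k=\frac{s_k}{\sqrt{s_k^Ty_k}}.\tag{7}$$

Condition (6) is taken from [2]. It holds for exact line searches, for Wolfe line searches, and for Armijo backtracking from a fixed initial step size.

We measure the acceleration by $\sin\angle(s_k,d_k)$, the sine of the angle between the lines spanned by $s_k$ and $d_k$. Condition (3) implies $\sin\angle(s_k,d_k)\le\varepsilon$.

## 3. Global convergence

In this section and the next, $\{x_k\}$ is an infinite sequence generated by Algorithm 1 such that

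$$\limsup_{k\to\infty}\ \sin\angle(s_k,d_k)<\varepsilon_*.\tag{8}$$

Let $B_k=H_k^{-1}$ and $\mu=(m+L)/2$, so that $\varepsilon_*^2=mL/\mu^2$. Define $\beta_k>0$ by $d_k^TB_kd_k=\mu\beta_k^2\|d_k\|^2$.

**LEMMA 3.1.** *Under (8), there are $\bar\beta,c_2>0$ such that the set $\mathcal K=\{i:\beta_i\ge\bar\beta\}$ contains at least $c_2k$ of the first $k$ indices, for all large $k$.*

*Proof.* Let $\psi(B)=\operatorname{trace}(B/\mu)-\ln\det(B/\mu)$, which is positive on positive-definite matrices. Drop the index $k$ and scale the pair $(s,y)$ so that $\|s\|=1$. The update (7) is equivalent to

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty},$$

and $\det B_+=\det B\cdot s^Ty/s^TBs$. With $Q=s^TBs/\mu$ and $T=\|Bs\|^2/(\mu\,s^TBs)$, this gives

$$\psi(B_+)-\psi(B)=\Bigl[\frac{\|y\|^2}{\mu\,s^Ty}-\ln\frac{s^Ty}{\mu}\Bigr]+\bigl[\ln Q-T\bigr].\tag{9}$$

Put $z=mL/(\mu\,s^Ty)$. By (4), the first bracket is at most

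$$2-z+\ln z-\ln\varepsilon_*^2\le1-\ln\varepsilon_*^2.$$

Since $Q\le T$, the second bracket is at most $-1$. Hence $\psi$ never increases by more than $C_1:=-\ln\varepsilon_*^2$.

Choose $\varepsilon\in(0,\varepsilon_*)$ such that $\sin\angle(s_k,d_k)\le\varepsilon$ for all large $k$. For these $k$, write $s=\alpha d/\|d\|+e$ with $|\alpha|\le1$ and $\|e\|\le\varepsilon$. Then

$$\mu Q=\alpha\,\frac{d^TBs}{\|d\|}+e^TBs\le\mu\beta\sqrt Q+\varepsilon\mu\sqrt{QT}.$$

Therefore $Q\le(\beta+\varepsilon\sqrt T)^2\le(\beta+\varepsilon^2)(\beta+T)$. Using $\ln(\beta+T)\le\beta+T-1$ in (9), we obtain

$$\psi(B_+)-\psi(B)\le\beta+\ln\frac{\beta+\varepsilon^2}{\varepsilon_*^2}.$$

So there are $\bar\beta,\delta>0$ such that $\psi$ decreases by at least $\delta$ whenever $k$ is large and $\beta_k<\bar\beta$. If $N_k$ is the number of elements of $\mathcal K$ below $k$, then

$$0<\psi(B_k)\le\text{const}+C_1N_k-\delta(k-N_k),$$

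and the claim follows. ∎

**THEOREM 3.2.** *Let $f\in\mathcal F(m,L)$, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1 that satisfies (8). Then $x_k\to x_*$, and $f(x_k)-f_*=O(k^{-\omega})$ for some $\omega>0$. In particular, this holds if (3) is satisfied for all $k$ with some $\varepsilon<\varepsilon_*$.*

*Proof.* The minimum in (6) equals $\min\{\mu\beta_k^2,1\}\,g_k^TH_kg_k$. By (1) and (5), there is $c_3>0$ such that

$$f(x_k)-f(x_{k+1})\ge c_3\,\frac{f(x_k)-f_*}{\|B_k\|}\qquad\text{for }k\in\mathcal K.$$

The cost decreases at the other iterations too, so

$$f(x_k)-f_*\le(f(x_0)-f_*)\exp\Bigl(-c_3\sum_{i\in\mathcal K,\ i<k}\|B_i\|^{-1}\Bigr).\tag{10}$$

By (4), $\|B_i\|\le\operatorname{trace}B_0+iL$. By Lemma 3.1, the $j$th element of $\mathcal K$ is $O(j)$. The sum in (10) is thus at least a positive multiple of $\ln k$ for large $k$. Convergence of $x_k$ follows from (5). ∎

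The constant $\varepsilon_*$ has a geometric meaning. By Wielandt's inequality [5], it is the smallest sine of the angle between two directions that are conjugate for a matrix with condition number $\kappa$. Above the threshold, a step can be nearly conjugate to $d_k$, and the update then learns almost nothing about the curvature along $d_k$.

## 4. Local convergence

With more smoothness, the slow rate of Theorem 3.2 improves itself. We use the following result [2, Theorem 3.2]. Suppose that $\{B_k\}$ is generated by BFGS updates from a positive-definite matrix, with arbitrary pairs satisfying $s_k^Ty_k>0$, and that $\sum_k\|y_k-Gs_k\|/\|s_k\|<\infty$ for a symmetric positive-definite $G$. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $\|(B_k-G)s_k\|/\|s_k\|\to0$.

**PROPOSITION 4.1.** *In the setting of Theorem 3.2, let $f$ be $C^2$ near $x_*$, with $\|\nabla^2f(x)-\nabla^2f(x_*)\|=O(\|x-x_*\|)$. Then $f(x_k)\to f_*$ Q-linearly. If, in addition, $f(x_{k+1})\le f(x_k+d_k)$ for all large $k$, as happens with exact line searches and $c=1$, then $x_k\to x_*$ Q-superlinearly.*

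*Proof.* Let $G=\nabla^2f(x_*)$ and $\epsilon_k=\|y_k-Gs_k\|/\|s_k\|$. Theorem 3.2 gives $\epsilon_k=O(k^{-\omega/2})$, where we may take $\omega<2$.

Apply identity (9), with $\mu$ replaced by $1$, to the matrices $G^{-1/2}B_kG^{-1/2}$ and the pairs $(G^{1/2}s_k,G^{-1/2}y_k)$. The first bracket is $1+O(\epsilon_k)$, and the second is at most $-1$. Summing and using $\lambda-\ln\lambda\ge\lambda/2$, we find $\|B_k\|=O(k^{1-\omega/2})$. The sum in (10) is then at least a positive multiple of $k^{\omega/2}$ for large $k$. Hence $\sum\epsilon_k<\infty$, and the quoted result applies.

In particular, $\beta_k$ and $\|B_k\|^{-1}$ are bounded away from zero. The decrease estimate in the proof of Theorem 3.2 now holds for every $k$ and gives Q-linear convergence of the cost. By (5), there are $C>0$ and $\theta<1$ such that $\|s_{k+i}\|\le C\theta^i\|x_k-x_*\|$ for all $k$ and $i$.

Since $B_ks_k-y_k=o(\|s_k\|)$, the update formula gives $B_{k+1}-B_k\to0$. So $(B_k-G)s_{k+i}=o(\|s_{k+i}\|)$ for each fixed $i$. As $x_*-x_k=\sum_{i\ge0}s_{k+i}$, dominated convergence yields $(B_k-G)(x_k-x_*)=o(\|x_k-x_*\|)$. Consequently,

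$$x_k+d_k-x_*=H_k\bigl(B_k(x_k-x_*)-g_k\bigr)=o(\|x_k-x_*\|).$$

The last claim follows from (5). ∎

## 5. Preliminaries for the counterexamples

In both examples the iterates run around a thin triangle, close to a level surface of $f$. The matrix $H_k$ has a dominant direction that is almost tangent to this surface. Along the sides of the triangle, the steps are conjugate, or nearly so, to this direction and leave it essentially unchanged. At each vertex, the oblique projector $P_k$ stretches it. The BFGS direction thus gets worse on every lap, and the total decrease of $f$ can be kept small.

### 5.1. Coordinates

Fix $\kappa>1$ and $\varepsilon>\varepsilon_*$. Choose $\rho>0$ slightly below $(\kappa-1)/(\kappa+1)$, so that $(1+\rho)/(1-\rho)<\kappa$ and $\sqrt{1-\rho^2}<\varepsilon$. Let

$$W=\begin{bmatrix}1&\rho&0\\ \rho&1&0\\0&0&1\end{bmatrix},\qquad\|z\|_W^2=z^TWz.$$

We write $e_1,e_2,e_3$ for the canonical basis and $z^{(i)}=e_i^Tz$. Then

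$$\|e_1\|_W=\|e_2\|_W=1,\qquad\|\rho e_2-e_1\|_W=\sin\angle_W(e_1,e_2)=\sqrt{1-\rho^2}<\varepsilon.\tag{11}$$

Let $\gamma>0$ be sufficiently small in terms of $\kappa$, $\varepsilon$, and $\rho$. From now on, the constants in $O(\cdot)$ depend only on $\rho$, while those in $\lesssim$ may also depend on $\gamma$.

We construct $f$ with $\nabla^2f=I+O(\gamma)$ on $\mathbb R^3$, start from $H_0=hW^{-1}$ with $h$ large, and verify the required bounds on corrections and angles in the $W$-norm. This suffices. Indeed, the substitution

$$X=W^{1/2}x,\qquad F(X)=hf(x),\qquad H_k\mapsto h^{-1}W^{1/2}H_kW^{1/2}$$

preserves (1), (7), the search directions, and exact minimizations. It turns $H_0$ into $I$ and the $W$-norm into the Euclidean norm. The eigenvalues of $\nabla^2F$ lie between $h(1-O(\gamma))/(1+\rho)$ and $h(1+O(\gamma))/(1-\rho)$. Thus $F\in\mathcal F(m,L)$ for some $m,L$ with $L/m=\kappa$.

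### 5.2. The cost function

The triangle is described by the following data, whose indices are read modulo 3.

| $i$ | vertex $\bar p_i^T$ | $\eta_i$ | $\nu_i^T$ | $\Delta_i$ | $\chi_i$ |
|---|---|---|---|---|---|
| 0 | $(0,-\gamma,1)$ | $-\gamma$ | $(1,-\gamma,-\gamma^2)$ | $-\gamma$ | $+1$ |
| 1 | $(\gamma^2,0,1)$ | $0$ | $(1,\gamma,-\gamma^2)$ | $2\gamma$ | $+1$ |
| 2 | $(0,\gamma,1)$ | $\gamma$ | $(1,0,0)$ | $-\gamma$ | $-1$ |

Put $p_i=\bar p_i/\|\bar p_i\|$ and $\bar u_i=(0,1,-\eta_i)^T$. Direct inspection shows that

$$\nu_i^Tp_i=\nu_i^Tp_{i+1}=0,\qquad\nu_i=\nu_{i-1}+\Delta_i\bar u_i,\qquad\chi_i(\eta_{i+1}-\eta_i)\ge\gamma.\tag{12}$$

Let $J=e_1e_2^T+e_2e_1^T$, $\bar t_i=\bar u_i+\gamma\operatorname{sgn}(\Delta_i)\,\nu_i$, and $\lambda_i=-\nu_i^T\bar t_i/\nu_i^TJ\bar t_i$. Then $\lambda_i=O(\gamma)$. Fix a $C^\infty$ function $\phi$ that is supported in the unit ball and equals $1$ near the origin, and define

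$$f(x)=\tfrac12\|x\|^2+\sum_{i=0}^2\lambda_i\,\phi\bigl(4(x-p_i)/\gamma\bigr)\,(x-p_i)^{(1)}(x-p_i)^{(2)}.$$

The three added terms have disjoint supports, and by scaling their Hessians are $O(\gamma)$. Near the origin, and for $\|x\|\ge2$, we have $f(x)=\frac12\|x\|^2$. At the vertices, $f(p_i)=\frac12$, $\nabla f(p_i)=p_i$, and $\nabla^2f(p_i)=I+\lambda_iJ$. The choice of $\lambda_i$ gives $\nu_i^T\nabla^2f(p_i)\bar t_i=0$, that is,

$$-\frac{\nu_i^T\nabla^2f(p_i)\,\bar u_i}{\nu_i^T\nabla^2f(p_i)\,\nu_i}=\gamma\operatorname{sgn}\Delta_i.\tag{13}$$

The side $\Gamma_i$ is the set of points $x$ such that $f(x)=\frac12$ and $\nabla f(x)$ is a positive multiple of a point of the segment $[\bar p_i,\bar p_{i+1}]$. Since $f(x)=\frac12\|\nabla f(x)\|^2(1+O(\gamma))$, we have $\nabla f=e_3+O(\gamma)$ on $\Gamma_i$.

### 5.3. Steps and circuits

A *state* is a pair $(x,v)$ with $v^{(1)}=1$. It is *regular* if $\operatorname{dist}(x,\Gamma_i)\le\gamma$ and $\|v-\nu_i\|\le\gamma$ for some $i$. We write

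$$g=\nabla f(x),\qquad\sigma=g^Tv,\qquad\eta=g^{(2)}/g^{(3)}.$$

A regular state has $g=e_3+O(\gamma)$ and $v=e_1+O(\gamma)$. In particular, $\|g\|\ge\frac12$.

**DEFINITION 5.1** (step). *Given a regular state and reals $a\neq0$, $b$, and $\Delta$, let $u$ be the vector of the form $(0,1,*)^T$ with $g^Tu=b$, and let $\hat v=v+\Delta u$. The step with parameters $(a,b,\Delta)$ is*

$$s=a(u+\xi\hat v),\qquad x_+=x+s,$$

*where $\xi$ is such that $y=\nabla f(x_+)-g$ satisfies $y^T\hat v=0$. Its gain is $r=1+\Delta\xi$.*

The number $\xi$ exists and is unique by strong convexity. Let $\bar G$ be the mean of $\nabla^2f$ over $[x,x_+]$, so that $y=\bar Gs$, and let $P=I-sy^T/s^Ty$. Since $P\hat v=\hat v$ and $Ps=0$,

$$\xi=-\frac{\hat v^T\bar Gu}{\hat v^T\bar G\hat v},\qquad Pv=r\hat v,\qquad g_+^T\hat v=g^T\hat v=\sigma+\Delta b.\tag{14}$$

If $|b|\le\gamma$ and $|\Delta|\le2\gamma$, then

$$u,\ s/a,\ y/a=e_2+O(\gamma),\qquad\hat v=e_1+O(\gamma),\qquad\xi=O(\gamma).\tag{15}$$

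If also $|a|\le\gamma$, then $g_+=e_3+O(\gamma)$ and

$$\eta_+-\eta=(y^{(2)}-\eta\,y^{(3)})/g_+^{(3)}=a(1+O(\gamma)).\tag{16}$$

**DEFINITION 5.2** (circuit). *Let $\ell_0,\ell_1,\ldots$ be positive, and let $C=3/\gamma$. Consider a finite or infinite sequence of states in which each state $(x,v)$ and its successor $(x_+,v_+)$ are linked by a step. Divide the steps into consecutive stages $j=0,1,\ldots$, where stage $j$ ends with the first of its steps for which $\chi_j(\eta_+-\eta_{j+1})\ge0$. The first step of a stage is its turn, and the others are straight. The sequence is a circuit if, in each stage $j$,*

1. *every step has $|\sigma|,|a|,|b|\le C\ell_j$ and $\|v_+-\hat v\|\le C\ell_j^2$;*
2. *the turn has $\Delta=\Delta_j$;*
3. *every straight step has $|\Delta|\le C\ell_j^2$ and $\chi_ja\ge\ell_j/C$.*

Set $q=(1+\gamma^2/2)^{-1}$.

**LEMMA 5.3.** *There is $\delta_0>0$ such that every circuit whose initial state $(x,v)$ satisfies*

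$$\delta:=\|x-p_0\|+\|v-e_1\|+\sum_j\ell_j\le\delta_0$$

*has the following properties.*

(a) *All its states are regular, including the last one if it is finite.*

(b) *Stage $j$ has $\lesssim1/\ell_j$ steps.*

(c) *Every turn has gain $r\ge1/q$.*

(d) *For two consecutive straight steps of stage $j$, the vectors $y/a$ differ by $\lesssim\ell_j$.*

*Proof.* It suffices to treat finite circuits. Steps start at regular states by definition, so (15) and (16) apply to every step when $\delta_0$ is small.

By (16), each step of stage $j$ changes $\eta$ by $\lesssim\ell_j$, and each straight step moves it by at least $\ell_j/(2C)$ in the direction $\chi_j$. Regular states have $\eta=O(\gamma)$, which proves (b). Stage 0 begins with $|\eta-\eta_0|\lesssim\delta$. By induction and the last inequality in (12), stage $j$ begins before $\eta_{j+1}$ is reached, and if it is completed it ends with $|\eta-\eta_{j+1}|\lesssim\ell_j$.

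Since $u^{(3)}=-\eta+b/g^{(3)}$, the turn of stage $j\ge1$ has $\|u-\bar u_j\|\lesssim\ell_{j-1}+\ell_j$. For $j=0$ this norm is $\lesssim\delta$. By (12), the same bounds hold for the difference between $v_+-\nu_j$ and $v-\nu_{j-1}$ at the turn. A straight step changes $v$ by $\lesssim\ell_j^2$. Every step has $g^Ts=a(b+\xi(\sigma+\Delta b))$, so it changes $f$ by $\lesssim\ell_j^2$. By (14), it also has $|\sigma_+|\lesssim\ell_j$.

Summing these bounds with the help of (b), we see that every state produced in stage $j$ satisfies

$$|f(x)-\tfrac12|+\|v-\nu_j\|+|g^Tv|+\operatorname{dist}\bigl(\eta,\operatorname{conv}\{\eta_j,\eta_{j+1}\}\bigr)\lesssim\delta.$$

Hence $g/g^{(3)}$ is at distance $\lesssim\delta$ from $[\bar p_j,\bar p_{j+1}]$. At the start of stage $j$, it is at distance $\lesssim\delta$ from $\bar p_j$.

The map $x\mapsto(f(x),g/g^{(3)})$ is continuous on the compact set $\{x:\|g-e_3\|\le\frac12\}$. It is injective there, because two points on a strictly convex level surface cannot have the same outer normal. Its inverse is therefore uniformly continuous. This proves (a) for small $\delta_0$.

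It also shows that, at the turns, $(x,\bar G,u,\hat v)$ is uniformly as close as we wish to $(p_j,\nabla^2f(p_j),\bar u_j,\nu_j)$. By (13) and (14), we may thus assume that $\xi\operatorname{sgn}\Delta_j\ge\gamma/2$. As $|\Delta_j|\ge\gamma$, this gives (c).

Finally, $\bar G$, $u$, and $\hat v$ change by $\lesssim\ell_j$ between consecutive straight steps. So do $\xi$ and $y/a=\bar G(u+\xi\hat v)$, which proves (d). ∎

## 6. Failure under small corrections

**THEOREM 6.1.** *Let $\kappa>1$ and $\varepsilon>\varepsilon_*$. There are $m,L$ with $L/m=\kappa$, a $C^\infty$ function $f\in\mathcal F(m,L)$ on $\mathbb R^3$, and an infinite sequence generated by Algorithm 1, with $H_0=I$ and exact line searches, such that*

$$f(x_{k+1})<f(x_{k+1/2}),\qquad\|x_{k+1}-x_{k+1/2}\|<\varepsilon\,\|x_{k+1/2}-x_k\|\tag{17}$$

*for all $k\ge0$, and $\inf_k\|g_k\|>0$.*

*Proof.* We work in the setting of section 5 and prove (17) in the $W$-norm. We first define all the iterates, independently of $h$. We then show that the matrices (7), started from $H_0=hW^{-1}$, produce line minimizers that satisfy (17) for all $k$ once $h$ is large.

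*Step 1: the first two iterations.* Let $x_1=p_0$. Let $t=-e_2+O(\gamma)$ be the unit vector with $p_0^Tt=0$ and $e_1^T\nabla^2f(p_0)t=0$. Let $z\perp p_0$ solve $(I-p_0p_0^T)W^{-1}z=t$. Then $z=-We_2+O(\gamma)$, so $z^{(1)}<0$. For $\theta>0$, put

$$n=\frac{p_0+\theta z}{\|p_0+\theta z\|},\qquad\Pi=I-nn^T,\qquad\bar d=-\Pi W^{-1}\Pi p_0.$$

As $\theta\to0$, we have $\Pi p_0=-\theta z+o(\theta)$ and $\bar d=\theta t+o(\theta)$. The vector $\bar d$ is a descent direction at $p_0$. Let $\bar s$ be the exact line-search step along it. Since $p_0^Tt=0$, we have $\bar s\to0$.

For $s\perp n$ near $\bar s$, let $v(s)$ be the vector with first component 1 that is orthogonal to $n$ and to $\nabla f(p_0+s)-p_0$. The choice of $t$ gives $v(\bar s)\to e_1$. Hence, for small $\theta$,

$$v(\bar s)^T\nabla f(p_0+\bar s)=v(\bar s)^T\Pi p_0=-\theta z^{(1)}+o(\theta)>0.$$

Let $s_1=\bar s-\theta'v(\bar s)$, $x_2=p_0+s_1$, and $v_2=v(s_1)$. For sufficiently small $\theta'>0$,

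$$f(x_2)<f(p_0+\bar s),\qquad\|s_1-\bar s\|_W<\varepsilon\|\bar s\|_W,\qquad\sigma_2=g_2^Tv_2>0.\tag{18}$$

By the choice of $\theta$ and $\theta'$, we can place $(x_2,v_2)$ as close to $(p_0,e_1)$ as we wish. This also makes $\sigma_2$ as small as we wish.

Now let $x_0=p_0+Rn$ with $R$ large. Then $g_0=x_0$, $s_0=y_0=-Rn$, and $P_0=\Pi$. The vector $n$ is close to $e_3$ but different from it, so it is not an eigenvector of $W$. The distance from the origin to the line $x_0+\mathbb R\,W^{-1}x_0$ therefore tends to infinity with $R$. For large $R$, we get $f(x_{1/2})>f(x_1)$, and both $x_{1/2}-x_0$ and $s_0$ equal $-R(e_3+O(\gamma))$. This proves (17) for $k=0$.

Next, $H_1=h\Pi W^{-1}\Pi+nn^T$, so $d_1/h\to\bar d$ and $x_{3/2}\to p_0+\bar s$ as $h\to\infty$. By (18), condition (17) holds for $k=1$ and large $h$.

The range of $P_0$ is spanned by $s_1$ and $v_2$, while $P_1s_1=0$ and $P_1v_2=v_2$. Thus, for some $c_4>0$,

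$$P_1P_0H_0P_0^TP_1^T=hc_4\,v_2v_2^T.\tag{19}$$

*Step 2: the remaining iterates.* Let $\tau=\sqrt{q/3}\in[\frac12,1)$. Starting from $(x_2,v_2)$, take steps with

$$a=-\rho\sigma,\qquad b=K\sigma,\qquad v_+=\hat v.$$

Use $\Delta=\Delta_j$ at the turn of stage $j$, and $\Delta=0$ at straight steps. Use $K=(1+\tau)/\gamma$ at turns with $j\equiv0,2\pmod3$, and $K=1/\gamma$ at all other steps.

By (14), $\sigma_+=(1+K\Delta)\sigma$. Straight steps thus preserve $\sigma$, and successive turns multiply it by $-\tau,3,-\tau,\ldots$. It follows that $\sigma$ has sign $-\chi_j$ during the straight steps of stage $j$. The value of $|\sigma|$ at the start of stage $j$ is $\ell_j$, where

$$\ell_0=\sigma_2,\qquad\ell_1=\tau\sigma_2,\qquad\ell_2=3\tau\sigma_2,\qquad\ell_{j+3}=q\ell_j.$$

The conditions of Definition 5.2 hold, and $\sum\ell_j\lesssim\sigma_2$. By Step 1 we may assume that $\delta\le\delta_0$. Lemma 5.3(a) then shows that the construction continues indefinitely, with $\|g_k\|\ge\frac12$. Moreover, for $k\ge2$,

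$$s_k=-\sigma_k(\rho e_2+O(\gamma)),\qquad f(x_k)-f(x_{k+1})\ge-g_k^Ts_k-\|s_k\|^2>2\sigma_k^2,\tag{20}$$

because $-g_k^Ts_k=\rho\sigma_k^2(K+O(\gamma))$ and $K\ge1/\gamma$.

*Step 3: products of projectors.* Let $\Phi_{k,i}=P_{k-1}\cdots P_i$ and $w_k=r_2\cdots r_{k-1}$, with $\Phi_{i,i}=I$ and $w_2=1$. By (14), $\Phi_{k,2}v_2=w_kv_k$. The number $w_k$ is unchanged by straight steps and grows by a factor of at least $1/q$ at each turn. In stage $j$, $|\sigma_k|$ is comparable to $\ell_j$, and hence to $\sigma_2q^{j/3}$. Using Lemma 5.3(b), we obtain

$$|\sigma_i|w_i\lesssim|\sigma_k|w_k\quad(2\le i\le k),\qquad\sum_{i\ge2}(\sigma_iw_i)^{-2}\lesssim\sum_j\ell_j^{-3}q^{2j}<\infty.\tag{21}$$

Fix $i\ge2$ and a unit vector $z$. Write $\Phi_{k,i}z=\alpha_kv_k+\zeta_k$ with $\zeta_k^{(1)}=0$, and let $\vartheta_k=y_k^T\zeta_k/y_k^Tu_k$. Since $s_k^Ty_k=a_ku_k^Ty_k$, we have

$$\alpha_{k+1}=r_k\alpha_k-\xi_k\vartheta_k,\qquad\zeta_{k+1}=\zeta_k-\vartheta_ku_k.$$

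In particular,

$$y_k^T\zeta_{k+1}=0,\qquad g_{k+1}^T\zeta_{k+1}=g_k^T\zeta_k-\vartheta_kb_k.$$

For $k>i$, the relations $\zeta_k^{(1)}=y_{k-1}^T\zeta_k=0$ and (15) show that $\zeta_k$ is a multiple of $e_3+O(\gamma)$. Therefore $\|\zeta_k\|\le2|g_k^T\zeta_k|$.

We always have $|\vartheta_k|\lesssim\|\zeta_k\|$. If $k>i$ and steps $k-1$ and $k$ are straight steps of stage $j$, then Lemma 5.3(d) improves this to $|\vartheta_k|\lesssim\ell_j\|\zeta_k\|$. Thus $|\vartheta_k|\le\pi_k\|\zeta_k\|$, where the numbers $\pi_k$ have sum $\lesssim1$ over each stage. It follows that

$$|g_{k+1}^T\zeta_{k+1}|\le(1+2\pi_k|b_k|)\,|g_k^T\zeta_k|\quad(k>i),\qquad\sum_k\pi_k|b_k|\lesssim\sum_j\ell_j\lesssim1.$$

So $\|\zeta_k\|\lesssim1$ for all $k\ge i$. Next,

$$\alpha_{k+1}/w_{k+1}=\alpha_k/w_k-\xi_k\vartheta_k/w_{k+1}.$$

Summing stage by stage and using the geometric growth of $w_k$, we get $|\alpha_k|\lesssim w_k/w_i$. Together with (21) and $|\sigma_i|\le1$, this yields

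$$\|\Phi_{k,i}z\|\lesssim\frac{w_k}{|\sigma_i|w_i},\qquad|g_k^T\Phi_{k,i}z|\lesssim\frac{|\sigma_k|w_k}{w_i}+1\lesssim\frac{|\sigma_k|w_k}{|\sigma_i|w_i}.\tag{22}$$

*Step 4: the line searches.* By (7) and (19), for $k\ge2$,

$$H_k=hc_4w_k^2\,v_kv_k^T+E_k,\qquad E_k=\sum_{i=1}^k(\Phi_{k,i}\hat s_{i-1})(\Phi_{k,i}\hat s_{i-1})^T.$$

The vectors $\hat s_i$ are bounded, and the term $i=1$ is covered by (22) because $\Phi_{k,1}\hat s_0=\Phi_{k,2}P_1\hat s_0$. By (21) and (22), there is $S<\infty$, independent of $k$ and $h$, such that

$$\|E_kg_k\|\le S|\sigma_k|w_k^2,\qquad0\le g_k^TE_kg_k\le S\sigma_k^2w_k^2.$$

Take $h\ge S/(c_4\gamma)$. Then $\tilde d_k=H_kg_k/(hc_4w_k^2\sigma_k)$ satisfies $\tilde d_k=e_1+O(\gamma)$ and $g_k^T\tilde d_k=\sigma_k(1+O(\gamma))$. With $\tilde G$ the mean Hessian along the exact line-search step,

$$x_{k+1/2}-x_k=-\frac{g_k^T\tilde d_k}{\tilde d_k^T\tilde G\tilde d_k}\,\tilde d_k=-\sigma_k(e_1+O(\gamma)).$$

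By convexity,

$$f(x_k)-f(x_{k+1/2})\le\frac{(g_k^T\tilde d_k)^2}{\tilde d_k^T\tilde G\tilde d_k}\le2\sigma_k^2.$$

Comparing these two relations with (20) and using (11), we obtain (17) for all $k\ge2$. ∎

Each iterate of this sequence is better than every point of the preceding search line. The sequence is therefore an instance of the accelerated line-search method [1, Algorithm 1] for every choice of the Armijo parameters.

## 7. Sequential subspace optimization

We now restrict the acceleration to the form studied in [10] and [1, section 7]:

$$x_{k+1}=\operatorname*{arg\,min}_{x\in x_k+\mathcal S_k}f(x),\qquad\mathcal S_k\text{ a subspace containing }d_k.\tag{23}$$

This is an instance of Algorithm 1 with exact line searches and $c=1$. We begin with the BFGS counterpart of the accelerated conjugate gradient method of [1].

**PROPOSITION 7.1.** *Let $f\in\mathcal F(m,L)$ be $C^2$, and let $\{x_k\}$ be an infinite sequence generated by (7) and (23) with $\mathcal S_k=\operatorname{span}\{d_k,s_{k-1}\}$ and $s_{-1}=0$. Then $x_k\to x_*$. The convergence is Q-superlinear if $\nabla^2f$ is Lipschitz near $x_*$.*

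*Proof.* Write $y_k=\bar G_ks_k$, where $\bar G_k$ is the mean Hessian along the step. Since $g_{k+1}^Ts_k=0$, we have $f(x_k)-f(x_{k+1})\ge\frac m2\|s_k\|^2$, and so $s_k\to0$. The iterates stay in a compact sublevel set, hence $\bar G_k-\bar G_{k-1}\to0$.

Let $z=s_{k-1}/\|s_{k-1}\|$ and $s_k=\alpha d_k+\alpha'z$. Both $g_k$ and $g_{k+1}$ are orthogonal to $z$, so $s_k^T\bar G_kz=0$. The secant equation $H_ky_{k-1}=s_{k-1}$ gives $d_k^T\bar G_{k-1}z=0$. Therefore

$$\alpha'\,z^T\bar G_{k-1}z=s_k^T(\bar G_{k-1}-\bar G_k)z.$$

Thus $\sin\angle(s_k,d_k)\le|\alpha'|/\|s_k\|\to0$, and Theorem 3.2 and Proposition 4.1 apply. ∎

For general planes, exact minimization does not improve the threshold.

**THEOREM 7.2.** *Let $\kappa>1$ and $\varepsilon>\varepsilon_*$. There are $m,L$ with $L/m=\kappa$, a $C^\infty$ function $f\in\mathcal F(m,L)$ on $\mathbb R^3$, and an infinite sequence generated by (7) and (23), with $H_0=I$ and $\dim\mathcal S_k=2$, such that $\sin\angle(s_k,d_k)<\varepsilon$ for all $k\ge2$ and $\inf_k\|g_k\|>0$.*

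*Proof.* We again work in the setting of section 5. This time the vector $v_k$ of the state is the BFGS direction itself, suitably scaled, and the update reduces to a recurrence on three scalars.

*Step 1: form of the matrices.* We drop the index $k$ and use the subscripts $\pm$ for $k\pm1$. Suppose that $g=e_3+O(\gamma)$, that $g^Ts_-=0$, and that $y_-$ is a multiple of $e_2+O(\gamma)$. The plane $y_-^\perp$ then has a basis $\hat v_-,\zeta$ with

$$\hat v_-^{(1)}=1,\quad g^T\hat v_-=0,\qquad\zeta^{(1)}=0,\quad g^T\zeta=1,$$

and $\zeta=e_3+O(\gamma)$. The matrix $M=H-\hat s_-\hat s_-^T=P_-H_-P_-^T$ is positive semidefinite with range $y_-^\perp$, and $d=-Mg$.

If $e_1^TMg\ne0$, define $v=Mg/(e_1^TMg)$. Then

$$\sigma=\frac{g^TMg}{e_1^TMg}\neq0,\qquad v=\hat v_-+\sigma\zeta,\qquad M=D\,vv^T+A\,\hat v_-\hat v_-^T\tag{24}$$

for some $A,D>0$. The last identity holds because $M-Mgg^TM/g^TMg$ is positive semidefinite of rank one and annihilates $g$ and $y_-$. Put $\Lambda=\min\{A,D\}\,\sigma^2$.

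*Step 2: one plane search.* Suppose that $(x,v)$ is regular and $\Lambda\ge1$. Choose $b$ with $0<|b|\le\gamma$ such that $\Delta:=-\sigma/b$ satisfies $|\Delta|\le2\gamma$. With $u$ as in Definition 5.1, let $x_+$ minimize $f$ over $x+\operatorname{span}\{v,u\}$.

The vector $\hat v=v+\Delta u$ is orthogonal to both $g$ and $g_+$, and hence to $y$. Since $s^Ty>0$, the step $s$ is not parallel to $\hat v$. It is therefore a step in the sense of Definition 5.1. From $y^Tu=-b$ and (15), we get $a=-b(1+O(\gamma))$.

By (24),

$$M_+=D(Pv)(Pv)^T+A(P\hat v_-)(P\hat v_-)^T+(P\hat s_-)(P\hat s_-)^T.$$

We have $g_+^TP=g_+^T$, $g_+^Tv=0$, and $g^T\hat s_-=0$. So, for $z=Pv$, $P\hat v_-$, and $P\hat s_-$, the pair $(z^{(1)},g_+^Tz)$ equals, respectively,

$$(r,\ 0),\qquad\bigl(r+O(\sigma),\ -\sigma(1+y^T\zeta)\bigr),\qquad(O(1),\ O(b)).$$

Let $\epsilon=|y^T\zeta|+b^2+|\sigma|$, which is $O(\gamma)$. Since $A\sigma^2\ge1$,

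$$g_+^TM_+g_+=A\sigma^2(1+O(\epsilon)),\qquad e_1^TM_+g_+=-A\sigma r\,(1+O(\epsilon))\ne0.$$

Thus (24) holds at the next iterate, and $D_+\sigma_+^2=g_+^TM_+g_+$. Furthermore, $M_+\succeq Dr^2\hat v\hat v^T$ gives

$$A_+=\min_{\alpha\in\mathbb R}\,(e_1+\alpha g_+)^TM_+(e_1+\alpha g_+)\ge Dr^2.$$

Altogether,

$$\sigma_+=-\frac\sigma r\,(1+O(\epsilon)),\qquad\Lambda_+\ge\Lambda\,(1-O(\epsilon)),\qquad\|v_+-\hat v\|\le2|\sigma_+|.\tag{25}$$

*Step 3: the circuit.* Let $\ell_j=\ell_0q^{j/3}$, with $\ell_0$ sufficiently small in terms of $\rho$ and $\gamma$. Suppose for the moment that Step 1 applies at $k=2$, with

$$x_2=p_0,\qquad\hat v_1=e_1,\qquad|\sigma_2|\le\ell_0^3,\qquad\Lambda_2\ge2.\tag{26}$$

Use $b=-\sigma/\Delta_j$ at the turn of stage $j$, and $b=-\chi_j\ell_j$ at its straight steps. We show by induction that every step of stage $j$ starts at a regular state with $|\sigma|\le2\ell_j^3$ and $\Lambda\ge1$.

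If this holds up to the current step, then Step 2 applies, and all steps so far satisfy Definition 5.2. We have $\delta\lesssim\ell_0$, so Lemma 5.3 applies, and the next state is regular.

In stage $j$ we always have $\epsilon\lesssim\ell_j$. Except at the first two steps of the stage, $y_-^T\zeta=0$ and Lemma 5.3(d) give $\epsilon\lesssim\ell_j^2$. Straight steps also have $|r-1|\lesssim\ell_j^2$. By Lemma 5.3(b), the sum of all these errors is $\lesssim\sum_j\ell_j\lesssim\ell_0$.

A step of stage $j$ is preceded by at least $j$ turns, each with $r\ge1/q$. For small $\ell_0$, (25) and (26) therefore give $|\sigma|\le2\ell_0^3q^j=2\ell_j^3$ and $\Lambda\ge1$. This completes the induction.

All states are regular, so $\|g_k\|\ge\frac12$ for $k\geq2$. The vectors $d_k$ and $s_k$ are multiples of $e_1+O(\gamma)$ and $e_2+O(\gamma)$, respectively, and the angle bound follows from (11).

*Step 4: the first two iterations.* It remains to reach (26) from $H_0=hW^{-1}$. Let $t=(0,1,\gamma)^T/\sqrt{1+\gamma^2}$, so that $e_1,t,p_0$ are orthonormal. A direct computation shows that $e_1^TW^{-1}t\ne0$ and $p_0^TW^{-1}t\ne0$. For large $R$, put

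$$x_1=p_0+Rt,\qquad n=\cos\varphi\,\frac{Rp_0-t}{\sqrt{1+R^2}}+\sin\varphi\;e_1,\qquad\Pi=I-nn^T.$$

Then $g_1=x_1\perp n$. As $R\to\infty$, the quantity $p_0^T\Pi W^{-1}x_1/R$ tends, uniformly in $\varphi$, to

$$\sin\varphi\,\bigl(\sin\varphi\;p_0^TW^{-1}t-\cos\varphi\;e_1^TW^{-1}t\bigr),$$

which changes sign at $\varphi=0$. We can thus choose $\varphi=\varphi(R)\to0$ such that

$$p_0^T\Pi W^{-1}x_1=0.\tag{27}$$

Then $n\to p_0$, and $n^TW^{-1}x_1\ne0$ for large $R$. Choose $R'\ne0$ such that $x_0=x_1+R'n$ satisfies $x_1^TW^{-1}x_0=0$.

We have $g_0=x_0$ and $s_0=y_0=-R'n$. Both $s_0$ and $d_0=-hW^{-1}x_0$ are orthogonal to $g_1$. Next, $H_1=h\Pi W^{-1}\Pi+nn^T$. With $x_2=p_0$, we have $s_1=y_1=-Rt$. By (27), both $s_1$ and $d_1=-h\Pi W^{-1}x_1$ are orthogonal to $g_2=p_0$. So (23) holds for $k=0,1$ with $\mathcal S_k=g_{k+1}^\perp$. The hypotheses at the start of Step 1 hold at $k=2$, and $\hat v_1=e_1$.

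As $h\to\infty$, $M_2/h$ tends to $M_\infty=P_1\Pi W^{-1}\Pi P_1$, where $P_1=I-tt^T$. This matrix has rank two, because $n^Tt\ne0$.

Let $z=\Pi p_0$. It is nonzero, since $p_0^Tx_1\neq0=n^Tx_1$, and it tends to zero as $R\to\infty$. Expand it in an orthogonal basis of $n^\perp$ as $z=\alpha_1x_1+\alpha_2\Pi e_1$. Since $\|\Pi e_1\|\to1$, we have $\alpha_2\to0$. By (27),

$$0<p_0^TM_\infty p_0=z^TW^{-1}z=\alpha_2\,z^TW^{-1}\Pi e_1=\alpha_2\,e_1^TM_\infty p_0.$$

Fix $R$ such that $|\alpha_2|<\ell_0^3$. As $h\to\infty$, $e_1^TM_2g_2$ is eventually nonzero, $\sigma_2\to\alpha_2\ne0$, and $A_2/h$ and $D_2/h$ have positive limits. Hence (26) holds for large $h$. ∎

Both counterexamples extend to every dimension $n>3$: add $\frac m2\|x'\|^2$ in the extra variables $x'$, and start with $x'=0$.

## 8. Concluding remarks

Acceleration in the sense of (1) can destroy the global convergence of BFGS on smooth strongly convex functions. Consequently, the hypothesis of gradient-related directions in [1, Theorem 4.3 and Proposition 7.2] cannot be replaced by the requirement that the directions be generated by a method that converges without acceleration. For BFGS, the constant $2\sqrt\kappa/(\kappa+1)$ separates guaranteed convergence from possible failure in dimension at least three, both for the relative size of the correction and for the sine of the angle.

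The analysis suggests two safeguards. One is to accept an accelerated point only if $\sin\angle(s_k,d_k)\le\varepsilon$ for a fixed $\varepsilon<\varepsilon_*$. If $\kappa$ is unknown, any tolerance that tends to zero ensures (8). The other is to form the secant pair from $x_k$ and $x_{k+1/2}$, at the possible price of an extra gradient evaluation. Lemma 3.1 then applies with angle zero, and the proof of Theorem 3.2 gives convergence for every acceleration satisfying (1).

We have not decided what happens at $\varepsilon=\varepsilon_*$, nor whether the constant can be improved in dimension two. We also do not know whether (8) implies linear convergence without the smoothness assumption of Proposition 4.1.
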